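# Mean displacement of global infimizers of boundedly perturbed quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f_b(x)=x^TAx+b^Tx$ be strictly convex on $\mathbb R^n$, and let $|p|\le s$. Phu and Pho showed that the global infimizers of $f_b+p$ lie within $\gamma^*/2=(2s/\lambda_{\min})^{1/2}$ of the minimizer of $f_b$. We determine how far this bound can be improved for unconstrained problems when $p$ is fixed and $b$ ranges over $\mathbb R^n$. The displacement is measured in the norm given by $A$ and scaled so that its worst value is $1$. For multiples of the unit matrix, it is the Euclidean distance divided by $\gamma^*/2$. We prove that the supremum over $p$ of the mean displacement equals
$$1-\frac{\ln\ln n+C_{\rm E}+o(1)}{n}\qquad(n\to\infty),$$
where $C_{\rm E}$ is Euler's constant. In every dimension, the least possible density of the vectors $b$ with displacement below $r\in\,]0,1[$ lies between $q^n/e$ and $(1+n\ln(1/q))\,q^n$, where $q=2r^2/(1+r^2)$. The examples are periodic and Lipschitz continuous.

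**Keywords** Quadratic function · Bounded perturbation · Global infimizer · Rough support property · Power diagram · Partial covering

**AMS Subject Classification** 90C31 · 90C20 · 90C26 · 52A41 · 52C17

## 1 Introduction

Let $A$ be a symmetric positive definite $n$-by-$n$ matrix with smallest eigenvalue $\lambda_{\min}$, let $s>0$, and let $p:\mathbb R^n\to[-s,s]$ be arbitrary. The function $f_b(x):=x^TAx+b^Tx$ has the minimizer $x^*=-A^{-1}b/2$. We consider the family of problems
$$(\tilde P_b)\qquad\text{minimize } f_b(x)+p(x)\quad\text{subject to } x\in\mathbb R^n .$$
A point $\tilde x^*$ is a *global infimizer* of $(\tilde P_b)$ if the infimum of $f_b+p$ over every neighborhood of $\tilde x^*$ equals its infimum over $\mathbb R^n$. Proposition 3.4 of Phu and Pho (2010) gives
$$\|\tilde x^*-x^*\|\le\gamma^*/2,\qquad\gamma^*:=2\sqrt{2s/\lambda_{\min}}.\tag{1.1}$$
Their rough support property and their optimality conditions are derived from this estimate, and they show by an example that equality can occur.

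That example is built around one minimizer $x^*$. The rough support property, however, applies (1.1) with one perturbation to all linear terms at once. The same situation arises when a quadratic cost with a fixed correcting term is minimized under changing prices. Can one perturbation keep (1.1) nearly tight for most $b$, and how nearly?

To make this precise, define the *displacement*
$$\delta_p(b):=\max_{\tilde x^*}\frac{\|A^{1/2}(\tilde x^*-x^*)\|}{\sqrt{2s}}=\max_{\tilde x^*}\Big(\frac{f_b(\tilde x^*)-f_b(x^*)}{2s}\Big)^{1/2},$$
where $\tilde x^*$ runs through the global infimizers of $(\tilde P_b)$. Then $\delta_p\le1$ and
$$\|\tilde x^*-x^*\|\le\delta_p(b)\,\gamma^*/2.\tag{1.2}$$
For almost every $b$ the infimizer is unique, and (1.2) is then an equality if $A$ is a multiple of the unit matrix.

For a bounded measurable function $h$, let $\overline Mh$ and $\underline Mh$ be the upper and lower limits of its average over the ball $B(0,R)$ as $R\to\infty$. For periodic $h$, both equal the average $Mh$ over a period cell. We write $M\{\cdots\}$ for the mean of the indicator of a set, and $|\cdot|$ for volume.

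Our main result is that, as $n\to\infty$,
$$\sup_{|p|\le s}\overline M\delta_p=1-\frac{\ln\ln n+C_{\rm E}+O((\ln n)^{-1/8})}{n},\tag{1.3}$$
where $C_{\rm E}=0.5772\ldots$ is Euler's constant. All constants implied by $O(\cdot)$ in this paper are absolute. We also prove, for all $n\ge1$ and $0<r<1$, that
$$\frac{q^n}{e}\le\inf_{|p|\le s}\underline M\{\delta_p<r\}\le\Big(1+n\ln\frac1q\Big)q^n,\qquad q:=\frac{2r^2}{1+r^2}.\tag{1.4}$$
Thus an improvement by a fixed factor $r$ can fail for all but an exponentially small fraction of the linear terms, and $q$ is the exact base of this exponential.

Bounded perturbations were studied further by Phu (2010) and Phu and Pho (2012). Related stability estimates appear in Attouch and Wets (1993) and Bounja et al. (2026). These works give worst-case bounds for a given objective function. We know of no earlier determination of the quantities in (1.3) and (1.4).

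The closest geometric results concern coverings and partial coverings by congruent balls or caps; see Coxeter et al. (1959), Erdős et al. (1964), and Hoehner and Kur (2025). The last paper proves that random configurations are asymptotically optimal among antipodal partial coverings of a sphere, for a range of cardinalities. In such problems, the number or density of the balls is the quantity being controlled. A bounded perturbation gives rise to balls of unequal radii with no bound on their density, so we need an inequality in which the density does not occur.

Section 2 contains two estimates valid in every dimension, including the left inequality of (1.4). Section 3 constructs the examples. Section 4 shows that balls which cover almost all of space must do so with a certain mean depth, however many there are (Proposition 4.3). Section 5 deduces (1.3) and applies it to the support property and the optimality condition of Phu and Pho.

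## 2 Estimates in every dimension

Substitute $a=A^{1/2}x/\sqrt{2s}$ and $c=A^{1/2}x^*/\sqrt{2s}$, so that $f_b(x)-f_b(x^*)=2s\|a-c\|^2$. Replace the perturbation by the lower semicontinuous hull of $(p+s)/(2s)$. As in the proof of Proposition 3.3 of Phu and Pho (2010), this turns infimizers into minimizers.

From now on, therefore, $p:\mathbb R^n\to[0,1]$ is lower semicontinuous and
$$u(c):=\min_a\big(p(a)+\|a-c\|^2\big)\tag{2.1}$$
is its envelope in the sense of Moreau (1965). The displacement becomes the largest distance $d(c)$ from $c$ to a minimizer in (2.1). The function $d$ is upper semicontinuous, and
$$0\le d^2\le u\le1.\tag{2.2}$$
Means are now taken over the dilates $R\mathcal E$ of a fixed ellipsoid $\mathcal E$, whose shape will play no role.

The function $\|c\|^2-u(c)$ is a supremum of affine functions, hence convex. So $u$ is locally Lipschitz and almost everywhere differentiable. If $a$ is a minimizer for $c$, then $p(a)+\|a-\cdot\|^2$ touches $u$ from above at $c$. At a point of differentiability, the only minimizer is therefore $c-\nabla u(c)/2$, and $\|\nabla u(c)\|=2d(c)$.

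**Proposition 2.1** *Every $p$ satisfies $\overline Md^2\le n/(n+2)$.*

*Proof* The function $v:=1-u$ satisfies $0\le v\le1-d^2$ and, in the weak sense, $\Delta v\ge-2n$. Test the latter inequality with $\chi v$, where $\chi:=\max\{0,1-\operatorname{dist}(\cdot,R\mathcal E)\}$. This gives
$$4\int\chi d^2=\int\chi\|\nabla v\|^2\le2n\int\chi(1-d^2)+2\int\|\nabla\chi\|.$$
Divide by $|R\mathcal E|$ and let $R\to\infty$. □

For $n=1$, equality holds when $p=0$ on $2\mathbb Z$ and $p=1$ elsewhere. For large $n$, this argument misses the factor $\ln\ln n$.

The next proof uses the method of sliding paraboloids (cf. Savin 2007), averaged over their opening.

**Proposition 2.2** *Let $0<r<1$ and $q=2r^2/(1+r^2)$. Every $p$ satisfies $\underline M\{d<r\}\ge q^n/e$.*

*Proof* For $t\ge1$, put
$$u_t(y):=\min_a\big(p(a)+\|a-y\|^2/t\big),$$
and let $e_t(y)$ be the least value of $\|a-y\|/t$ over the minimizers $a$. The function $e_t(y)$ is lower semicontinuous in $(t,y)$, and $te_t^2\le u_t\le1$. For fixed $y$, the value $u_t(y)$ is concave in $1/t$, hence locally Lipschitz in $t$. Its derivative with respect to $t$ equals $-e_t(y)^2$ wherever it exists.

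Fix $y$, and let $z$ be the measure of the bounded set $Z:=\{t\ge1\mid e_t(y)\ge r\}$. If $z>0$, then $t_0:=\sup Z\ge1+z$, and $u_{t_0}(y)\ge t_0r^2$ by continuity. Hence
$$1\ge u_1(y)\ge u_{t_0}(y)+zr^2\ge(1+2z)r^2 .$$
In all cases $z\le1/q-1$. With $t^*:=(1+1/n)/q$, it follows that
$$|\{t\in[1,t^*]\mid e_t(y)<r\}|\ge\frac1{nq}\quad\text{for every }y.\tag{2.3}$$

Now fix $t\in[1,t^*]$. For each $y$ with $e_t(y)<r$, choose a minimizer $a$ with $\|a-y\|<rt$, and set $c:=a+(y-a)/t$. As a function of $x$,
$$\|x-c\|^2-\|x-y\|^2/t=(1-1/t)\|x-a\|^2+\text{const}.$$
So $a$ is also a minimizer in (2.1), and $c$ belongs to $G:=\{e_1<r\}$. Moreover, $\|c-y\|<t^*$.

For two such triples $(y,a,c)$ and $(y',a',c')$, adding the two minimality inequalities gives $(a-a')^T(y-y')\ge0$. Hence $\|y-y'\|\le t\|c-c'\|$. Thus $y$ is a $t$-Lipschitz function of $c$, and
$$|\{e_t<r\}\cap R\mathcal E|\le t^n\,|G\cap(R\mathcal E+B(0,t^*))|.$$
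Integrate over $t\in[1,t^*]$, use (2.3), and let $R\to\infty$. Since $G$ and $\{d<r\}$ differ by a null set,
$$\underline M\{d<r\}\ge\frac{n+1}{nq\,(t^*)^{n+1}}=\frac{q^n}{(1+1/n)^n}\ge\frac{q^n}e.\qquad\square$$

## 3 Perturbations with large displacement

The examples have conical wells at random points. Random centers are a classical device for coverings (Rogers 1957) and quantizers (Zador 1982). We shall use the standard formula
$$\operatorname{Ein}(\theta):=\int_0^1\frac{1-e^{-\theta z}}z\,dz=\ln\theta+C_{\rm E}+\int_\theta^\infty\frac{e^{-z}}z\,dz\qquad(\theta>0).\tag{3.1}$$

**Proposition 3.1**

(a) *For $n\ge3$, there is a periodic Lipschitz function $p:\mathbb R^n\to[0,1]$ with*
$$Md\ge1-\frac{\ln\ln n+C_{\rm E}+O(\ln\ln n/\ln n)}n .$$

(b) *For $n\ge1$, $0<r<1$ and $q=2r^2/(1+r^2)$, there is a periodic Lipschitz function $p:\mathbb R^n\to[0,1]$ with $M\{d<r\}\le(1+n\ln(1/q))\,q^n$.*

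*Proof* Let $0<r\le1$ and $R:=(1+r^2)/(2r)$. For a locally finite set $\Lambda$, put
$$\varrho:=\operatorname{dist}(\cdot,\Lambda),\qquad p:=\min\{1,2r\varrho\}.$$
The objective in (2.1) is the minimum of $1+\|a-c\|^2$ and the functions $2r\|a-z\|+\|a-c\|^2$, $z\in\Lambda$. The function belonging to $z$ has a unique minimizer, at distance $\min\{\|c-z\|,r\}$ from $c$. Its minimal value is $h(\|c-z\|)$, where $h(t)=t^2$ for $t\le r$ and $h(t)=2rt-r^2$ for $t\ge r$. Since $h$ is strictly increasing and $h(R)=1$,
$$d(c)=\min\{\varrho(c),r\}\quad\text{whenever }\varrho(c)<R.\tag{3.2}$$

Let $\Lambda$ be the periodic extension of a Poisson point process on a cubical torus of side greater than $2R$. Choose its intensity so that a ball of radius $R$ contains $\theta$ points on average. For every $c$,
$$\mathbb P(\varrho(c)\ge t)=e^{-\theta(t/R)^n}\qquad(0\le t\le R).$$
By Fubini's theorem, it suffices to prove each assertion in expectation at a fixed $c$.

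For (a), take $r=R=1$. By (3.2),
$$\mathbb E\,d(c)\ge\int_0^1(e^{-\theta t^n}-e^{-\theta})\,dt\ge1-e^{-\theta}-\int_0^1\frac{1-e^{-\theta t^n}}t\,dt=1-e^{-\theta}-\frac{\operatorname{Ein}(\theta)}n .$$
Choose $\theta=\ln n+\ln\ln n$ and apply (3.1).

For (b), note that $r/R=q$. By (3.2), $d(c)<r$ requires $\varrho(c)<r$ or $\varrho(c)\ge R$. This event has probability at most $\theta q^n+e^{-\theta}$. Choose $\theta=n\ln(1/q)$. □

Propositions 2.2 and 3.1(b) prove (1.4).

The double logarithm in (a) balances two losses. A point out of reach of every well is not displaced at all, so about $\ln n$ wells must be within reach on average. The nearest of them then lies at distance about $1-(\ln\ln n)/n$. It remains to show that no other perturbation avoids this loss.

## 4 Mean depth of partial coverings

Fix $L>6$. A *periodic family* consists of finitely many open balls together with their translates by $L\mathbb Z^n$. Denote its members by $B(a_i,r_i)$, and put
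$$w_i(x):=r_i^2-\|x-a_i\|^2,\qquad w:=\max_iw_i,\qquad I(x):=\{i\mid w_i(x)=w(x)\}.$$
The uncovered set is $\{w\le0\}$, and we call $w_+:=\max\{w,0\}$ the *depth*. The family is *regular* if, for every $x$, the centers $a_i$, $i\in I(x)$, are affinely independent and lie within distance $3$ of $x$. In that case $w$ is $6$-Lipschitz.

For a regular family and a nonempty index set $\sigma$, let
$$F_\sigma:=\{x\mid\sigma\subset I(x)\},\qquad S_\sigma:=\operatorname{conv}\{a_i\mid i\in\sigma\}.$$
Let $\Sigma_k$ consist of the sets $\sigma$ with $k+1$ elements and $F_\sigma\ne\emptyset$. These sets index the faces of the power diagram and their dual simplices (Aurenhammer 1987).

The differences $w_j-w_i$ are affine, with gradients $2(a_j-a_i)$. For fixed $i\in I(x)$, the gradients with $j\in I(x)\setminus\{i\}$ are linearly independent. Consequently, for $\sigma\in\Sigma_k$:

- $F_\sigma$ is a polytope of dimension $n-k$, orthogonal to the $k$-simplex $S_\sigma$;
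- its relative interior is $\{x\mid I(x)=\sigma\}$;
- its facets are the $F_\tau$ with $\sigma\subset\tau\in\Sigma_{k+1}$.

The affine hulls of $F_\sigma$ and $S_\sigma$ meet in a single point
$$z_\sigma=\sum_{i\in\sigma}\beta_{\sigma i}a_i,\qquad\sum_{i\in\sigma}\beta_{\sigma i}=1 .$$
For a system $h=(h_\sigma)$ of polynomials on the faces that is invariant under $L\mathbb Z^n$, define
$$M_k[h]:=\frac1{\binom nkL^n}\sum_{\sigma\in\Sigma_k/L\mathbb Z^n}|S_\sigma|\int_{F_\sigma}h_\sigma .$$
Volumes and integrals are taken in the dimension of the set concerned, and a point has volume $1$. Thus $M_0$ is the ordinary mean $M$.

The following identity is a polyhedral counterpart of integration by parts for Hessian operators (Reilly 1973).

**Proposition 4.1** *For a regular family and $0\le k<n$,*
$$M_{k+1}\Big[\sum_{j\in\tau}\beta_{\tau j}\,h_{\tau\setminus\{j\}}\Big]=M_k\Big[h_\sigma+\frac{(x-z_\sigma)^T\nabla h_\sigma}{n-k}\Big].\tag{4.1}$$
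*In particular, $M_k[1]=1$ for $0\le k\le n$.*

*Proof* Let $\sigma\in\Sigma_k$ and $\tau=\sigma\cup\{j\}\in\Sigma_{k+1}$. Within the affine hull of $F_\sigma$, the outer unit normal $\nu$ at the facet $F_\tau$ is the direction of the gradient of $w_j-w_i$, $i\in\sigma$. It therefore points along the altitude of $S_\tau$ from the base $S_\sigma$ to $a_j$. This altitude has length $\ell=(k+1)|S_\tau|/|S_\sigma|$. For $x\in F_\tau$,
$$(x-z_\sigma)^T\nu=(z_\tau-z_\sigma)^T\nu=\beta_{\tau j}\ell .$$
The divergence theorem for the field $h_\sigma(x)(x-z_\sigma)$ on $F_\sigma$ now gives
$$|S_\sigma|\int_{F_\sigma}\big((n-k)h_\sigma+(x-z_\sigma)^T\nabla h_\sigma\big)=(k+1)\sum_{\tau=\sigma\cup\{j\}\in\Sigma_{k+1}}|S_\tau|\,\beta_{\tau j}\int_{F_\tau}h_\sigma .$$
Sum over $\sigma$ modulo translations and use $(k+1)\binom n{k+1}=(n-k)\binom nk$. The last assertion follows by taking $h=1$. □

For Voronoi diagrams, $M_k[1]=1$ is Corollary 5.1 of Edelsbrunner and Nikitenko (2020). We next apply (4.1) to two quadratic systems. Write $m_k:=M_k[w]$ and $H_k:=\sum_{j=1}^k1/j$, with $H_0=0$.

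**Proposition 4.2** *Suppose that a regular family satisfies $r_i^2\ge\rho\ge m_0$ for all $i$, and let $K$ be an integer with $2\le K\le n$. Then*
$$m_0-m_k\ge\alpha\Big(H_k-\frac{2k}K\Big)\quad(0\le k\le n),\qquad\text{where }\alpha:=\frac{2(\rho-m_0)}{n+K+2}.\tag{4.2}$$

*Proof* Put $g_\sigma(x):=\|x-z_\sigma\|^2$ and $G_k:=M_k[g]$. On $F_\sigma$ we have $w=\text{const}-g_\sigma$, so (4.1) yields
$$m_k-m_{k+1}=\frac{2G_k}{n-k}\ge0.\tag{4.3}$$

Next, let $v_i:=a_i-x$ and
$$Q_\sigma(x):=\Big\|\sum_{i\in\sigma}v_i\Big\|^2+\sum_{i\in\sigma}\|v_i\|^2 .$$
For $\sigma\in\Sigma_k$ and $x\in F_\sigma$, the decomposition $v_i=(a_i-z_\sigma)+(z_\sigma-x)$ is orthogonal, and $\|v_i\|^2=r_i^2-w(x)$. Hence, on $F_\sigma$,
$$Q_\sigma=\text{const}+(k+1)(k+2)g_\sigma,\qquad Q_\sigma\ge(k+1)^2g_\sigma+(k+1)(\rho-w).\tag{4.4}$$
For $\tau\in\Sigma_{k+1}$, we have $Q_{\tau\setminus\{j\}}=Q_\tau-2v_j^T\sum_{i\in\tau}v_i$. Since $\sum_j\beta_{\tau j}v_j=z_\tau-x$, it follows that
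$$\sum_{j\in\tau}\beta_{\tau j}Q_{\tau\setminus\{j\}}=Q_\tau-2(k+2)g_\tau\quad\text{on }F_\tau .$$
Therefore (4.1), (4.3) and (4.4) give
$$\begin{aligned}M_{k+1}[Q]-2(k+2)G_{k+1}&=M_k[Q]+(k+1)(k+2)(m_k-m_{k+1})\\&=M_k[Q]-2(k+1)G_k+(n+2)(k+1)(m_k-m_{k+1}).\end{aligned}$$
Set $U_k:=\sum_{j=1}^kj(m_{j-1}-m_j)\ge0$. As $M_0[Q]=2G_0$, summation yields
$$(n+2)U_k=M_k[Q]-2(k+1)G_k\ge(k^2-1)G_k+(k+1)(\rho-m_0),$$
where we used (4.4) and $m_k\le m_0$. By (4.3), this says that for $1\le k<K$,
$$(n+2)U_k-\tfrac12(k-1)(n-k)(U_{k+1}-U_k)\ge(k+1)(\rho-m_0).\tag{4.5}$$

If the sequence $U_k$ is replaced by $\alpha k$, the left side of (4.5) becomes
$$\tfrac\alpha2\big((k+1)(n+k+2)-2\big)\le(k+1)(\rho-m_0).$$
Thus $D_k:=\alpha k-U_k$ satisfies
$$(n+2)D_k\le\tfrac12(k-1)(n-k)(D_{k+1}-D_k)\qquad(1\le k<K).$$
In particular, $D_1\le0$. If $2\le k<K$ and $D_k>0$, then $D_{k+1}\ge\frac{k+1}{k-1}D_k$. Iterating up to $K$, we find that any positive $D_k$ with $2\le k\le K$ satisfies
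$$\frac{D_k}{k(k-1)}\le\frac{D_K}{K(K-1)}\le\frac\alpha{K-1}.$$
Hence $U_k\ge\alpha k-\alpha k(k-1)/(K-1)$ for $0\le k\le K$.

Finally, $m_0-m_k=\sum_{j=1}^k(U_j-U_{j-1})/j$ is a combination of $U_1,\dots,U_k$ with positive coefficients. Inserting the lower bounds gives, for $k\le K$,
$$m_0-m_k\ge\alpha\sum_{j=1}^k\frac1j\Big(1-\frac{2(j-1)}{K-1}\Big)\ge\alpha\Big(H_k-\frac{2k}K\Big).$$
For $k\ge K$, the left side of (4.2) is nondecreasing in $k$ and the right side is nonincreasing. □

Proposition 4.2 finds low values of $w$ on faces of high codimension. These faces have measure zero, so they could all lie in a tiny uncovered set. To overcome this, we average maps that send points to the faces. The average lowers $w$ by a comparable amount, and its compression of volume can be controlled.

**Proposition 4.3** *There are absolute constants $\theta_0$ and $C$ with the following property. Let $\theta_0\le\theta\le\ln n$ and $1/2\le\rho\le1$. If a periodic family satisfies $\rho\le r_i^2<2$ for all $i$ and $M\{w\le0\}\le e^{-\theta}$, then*
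$$Mw_+\ge\frac{2\rho}n\big(\ln\theta+C_{\rm E}-C\theta^{-1/8}\big).\tag{4.6}$$

*Proof* We take $\theta_0$ large, which also makes $n$ large.

*Step 1: reduction to regular families.* As long as some open unit ball is disjoint from all members of the family, add it together with its translates. This process ends for reasons of volume. The added balls are disjoint and lie in the original uncovered set. The average of $1-\|x\|^2$ over the unit ball is $2/(n+2)$, so $Mw_+$ grows by at most $2e^{-\theta}/n$. The error term in (4.6) absorbs this.

Every $x$ now satisfies $\|x-a_i\|<r_i+1$ for some $i$, so $w>-4$. Hence $\|x-a_i\|^2<6$ for $i\in I(x)$. Since $L>6$, distinct indices in $I(x)$ belong to distinct translation classes. These facts persist if we increase the squared radii of the classes, keeping them below $2$.

An affine dependence $\sum\xi_ia_i=0$, $\sum\xi_i=0$ among indices in $I(x)$ forces $\sum\xi_i(r_i^2-\|a_i\|^2)=0$. Fix one dependence for each affinely dependent finite set of centers from distinct classes. Regularity can then fail only if the vector of squared radii lies in one of countably many hyperplanes. An arbitrarily small increase of the radii avoids them all. It changes $Mw_+$ arbitrarily little and does not enlarge the uncovered set.

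We may thus assume that the family is regular. We may also assume that $m_0\le(\ln n)/n$, since otherwise (4.6) follows from $Mw_+\ge m_0$.

*Step 2: maps to the faces.* The function $\phi(x):=(w(x)+\|x\|^2)/2$ is convex and piecewise affine, with subdifferential $S_{I(x)}$. For $0\le t<1$, let $P_t(y)$ be the minimizer of
$$x\mapsto\tfrac{1-t}2\|x\|^2+t\phi(x)-y^Tx .$$
Equivalently, $P_t(y)$ is the unique $x$ with $y\in(1-t)x+tS_{I(x)}$. The map $P_t$ is monotone and Lipschitz, and it commutes with translations by $L\mathbb Z^n$. Moreover, $P_0$ is the identity and $\|P_t(y)-y\|\le3t$.

For $t>0$, the set of all $y$ with $I(P_t(y))=\sigma$ is the orthogonal sum
$$(1-t)\operatorname{relint}F_\sigma+tS_\sigma .$$
These sets are the cells of the mixed complex of Edelsbrunner (1999). For $\sigma\in\Sigma_k$, the cell has volume $t^k(1-t)^{n-k}|S_\sigma||F_\sigma|$, and $P_t$ carries its uniform distribution to that of $F_\sigma$.

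Let $y$ be uniformly distributed on $\mathbb R^n/L\mathbb Z^n$, and let $k_t(y)+1$ be the number of elements of $I(P_t(y))$. Since $M_k[1]=1$, the variable $k_t$ is binomial with parameters $n$ and $t$, and
$$\mathbb E\,w(P_t(y))=\mathbb E\,m_{k_t}.\tag{4.7}$$
Almost everywhere, $P_t'(y)=\Pi_t(y)/(1-t)$, where $\Pi_t(y)$ is an orthogonal projection of rank $n-k_t(y)$.

*Step 3: the averaged map.* Put $\mu:=\lfloor\theta-2\theta^{7/8}\rfloor$, $J:=\mu^2\le(\ln n)^2$ and $t_j:=j/n$. Define
$$W_j:=\frac{j+1}{j+1+\mu}\quad(-1\le j<J),\qquad W_J:=1,\qquad\kappa_j:=W_j-W_{j-1}\quad(0\le j\le J).$$
The $\kappa_j$ are positive and sum to $1$. For $\bar t:=\sum_j\kappa_jt_j$, summation by parts gives
$$n\bar t=\sum_{j=1}^J\frac\mu{j+\mu}\le\mu\ln(1+\mu).\tag{4.8}$$
The weights $\omega_j:=\kappa_j(1-t_j)/(1-\bar t)$ are also positive and sum to $1$. Set
$$T:=\sum_{j=0}^J\omega_jP_{t_j}.$$
Since $\omega_0>0$, the Lipschitz map $T$ is strongly monotone, hence injective. It commutes with the period translations, so it is also injective on the torus.

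Almost everywhere, $T'=N_J/(1-\bar t)$, where $N_j:=\sum_{i=0}^j\kappa_i\Pi_{t_i}$. Each $N_j$ is positive definite with eigenvalues at most $W_j$, and $N_0=W_0\,\mathrm{Id}$. For $j\ge1$, write $\Pi_{t_j}=VV^T$, where $V$ has $n-k_{t_j}$ orthonormal columns. Then
$$\frac{\det N_j}{\det N_{j-1}}=\det\big(\mathrm{Id}+\kappa_jV^TN_{j-1}^{-1}V\big)\ge\Big(\frac{W_j}{W_{j-1}}\Big)^{n-k_{t_j}}.$$
Multiplying these inequalities, we get
$$\det T'\ge e^{\,n\bar t-X},\qquad X:=\sum_{j=1}^Jk_{t_j}\ln\frac{W_j}{W_{j-1}}.\tag{4.9}$$

Since $\mathbb Ek_{t_j}=j$, summation by parts and (4.8) yield
$$\mathbb EX-n\bar t=\sum_{j=1}^J\Big(\ln\Big(1+\frac\mu j\Big)-\frac\mu{j+\mu}\Big)\le\mu.\tag{4.10}$$
Indeed, the summand is a positive decreasing function of $j\in\,]0,\infty[$. Its primitive $j\ln(1+\mu/j)$ increases from $0$ to $\mu$.

The fourth central moment of the binomial variable $k_{t_j}$ is at most $j+3j^2\le4j^2$. The coefficient $\ln(W_j/W_{j-1})$ is at most $\mu/(j(j+\mu))$ for $j<J$, and at most $1/\mu$ for $j=J$. Minkowski's inequality, which requires no independence, gives
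$$\big(\mathbb E|X-\mathbb EX|^4\big)^{1/4}\le\sqrt2\Big(1+\int_0^\infty\frac{\mu\,dz}{\sqrt z\,(z+\mu)}\Big)=\sqrt2\,(1+\pi\sqrt\mu)\le6\sqrt\mu .$$
So $X\le\mathbb EX+\mu^{7/8}$ outside an event of probability at most $6^4\mu^{-3/2}$. Outside that event, (4.9) and (4.10) give $\det T'\ge\exp(-\mu-\mu^{7/8})$. The change of variables formula for the injective Lipschitz map $T$ now implies
$$\mathbb P\big(w(T(y))\le0\big)\le6^4\mu^{-3/2}+e^{\,\mu+\mu^{7/8}-\theta}=O(\mu^{-3/2}).\tag{4.11}$$

*Step 4: the decrease of $w$ under $T$.* If $w(T(y))>0$, then $w(y)-w(T(y))\le w_+(y)$. For every $y$, (4.8) gives
$$w(y)-w(T(y))\le6\|T(y)-y\|\le\frac{18\bar t}{1-\bar t}=O\Big(\frac{\mu\ln\mu}n\Big).$$
Together with (4.11), this shows that
$$\mathbb E\big[w(y)-w(T(y))\big]\le Mw_++O\Big(\frac{\ln\mu}{n\sqrt\mu}\Big).\tag{4.12}$$

For a bound from below, use the convexity of $x\mapsto w(x)+\|x-y\|^2$. It gives
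$$w(T(y))\le\sum_{j=0}^J\omega_j\,w(P_{t_j}(y))+\frac{9J^2}{n^2}.\tag{4.13}$$
From $H_k=\int_0^1(1-(1-z)^k)\,dz/z$ and (3.1), we obtain for $j\ge1$
$$\mathbb EH_{k_{t_j}}=\int_0^1\frac{1-(1-t_jz)^n}z\,dz\ge\operatorname{Ein}(j)\ge\ln j+C_{\rm E}.$$
Apply Proposition 4.2 with $K=\lceil\sqrt n\,\rceil$, so that $\alpha\ge\frac{2\rho}n(1-O(n^{-1/2}))$. By (4.7) and (4.13),
$$\mathbb E\big[w(y)-w(T(y))\big]\ge\alpha\sum_{j=1}^J\omega_j\Big(\ln j+C_{\rm E}-\frac{2J}K\Big)-\frac{9J^2}{n^2}.$$
For large $n$, all summands are positive. We have $\omega_j\ge(1-J/n)\kappa_j$ and $\sum_{j=1}^J\kappa_j=\mu/(\mu+1)$. Furthermore,
$$\begin{aligned}\sum_{j=1}^J\kappa_j\ln j&=\sum_{j=1}^{J-1}\frac\mu{j+1+\mu}\ln\frac{j+1}j\ge\int_1^J\frac{\mu\,dz}{z(z+1+\mu)}\\&=\frac\mu{\mu+1}\ln\frac{\mu^2(\mu+2)}{\mu^2+\mu+1}\ge\frac\mu{\mu+1}\ln\mu .\end{aligned}$$
Since $\mu\le\ln n$, it follows that
$$\mathbb E\big[w(y)-w(T(y))\big]\ge\frac{2\rho}n\Big(\ln\mu+C_{\rm E}-O\Big(\frac{\ln\mu}\mu\Big)\Big).$$
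Comparing this with (4.12) and using $\ln\mu=\ln\theta-O(\theta^{-1/8})$, we obtain (4.6). □

## 5 Mean displacement and support property

We return to the normalized problem (2.1). The upper bound in (1.3) already holds on each cube of side $n^3$.

**Proposition 5.1** *For all sufficiently large $n$, every lower semicontinuous $p:\mathbb R^n\to[0,1]$ and every translate $\Omega$ of $[0,n^3]^n$ satisfy*
$$\frac1{|\Omega|}\int_\Omega d^2\le1-\frac2n\Big(\ln\ln n+C_{\rm E}-O\big((\ln n)^{-1/8}\big)\Big).$$

*Proof* Let $\ell$ be the average of $1-d^2$ over $\Omega$. We may assume that $\ell\le(\ln n)/n$, since the assertion is clear otherwise. Put $\rho:=1-1/\ln n$. Let $\Omega'$ consist of the points $c\in\Omega$ that satisfy $d(c)^2\ge\rho$ and have distance greater than $3$ from the boundary of $\Omega$. By Markov's inequality,
$$\frac{|\Omega\setminus\Omega'|}{|\Omega|}\le\frac{(\ln n)^2}n+\frac6{n^2}.$$

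For $c\in\Omega'$, choose a minimizer $a_c$ in (2.1) at distance $d(c)$ from $c$, and set $r_c^2:=1-p(a_c)+n^{-2}$. Since $d(c)^2+p(a_c)=u(c)\le1$, we have
$$\rho\le d(c)^2<r_c^2<2 .$$
Thus the open ball $B(a_c,r_c)$ contains $c$ and is contained in $\Omega$. By (2.1) and (2.2),
$$r_c^2-\|x-a_c\|^2\le1-u(x)+n^{-2}\le1-d(x)^2+n^{-2}\quad\text{for all }x.\tag{5.1}$$

Countably many of these open balls cover $\Omega'$. Hence finitely many cover all of $\Omega$ except a fraction at most $e^{-\theta}:=2(\ln n)^2/n$. Extend this finite family periodically with $L=n^3$. The other translates of the balls do not meet $\Omega$, so (5.1) gives $Mw_+\le\ell+n^{-2}$. Proposition 4.3 now yields
$$\ell\ge\frac{2\rho}n\big(\ln\theta+C_{\rm E}-C\theta^{-1/8}\big)-n^{-2}.$$
The assertion follows because $\theta=\ln n-O(\ln\ln n)$ and $\rho=1-1/\ln n$. □

We can now state the main result in the original variables.

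**Proposition 5.2** *Let $A$ be symmetric positive definite and $s>0$. For $m=1$ and $m=2$, the unconstrained problems $(\tilde P_b)$ satisfy*
$$\sup_{|p|\le s}\overline M\big(\delta_p^m\big)=1-\frac mn\Big(\ln\ln n+C_{\rm E}+O\big((\ln n)^{-1/8}\big)\Big)\qquad(n\to\infty),$$
*uniformly in $A$ and $s$. The same formula holds if the supremum is restricted to Lipschitz perturbations that are periodic with respect to a lattice.*

*Proof* Up to a fraction of its volume that vanishes as $R\to\infty$, the ellipsoid $R\mathcal E$ is tiled by cubes of side $n^3$. Proposition 5.1 therefore gives the upper bound for $m=2$. The inequality $d\le(1+d^2)/2$ gives it for $m=1$. The lower bounds follow from Proposition 3.1(a) and the same inequality. □

Suppose now that $A=\lambda\,\mathrm{Id}$. The rough support property (Proposition 4.1 of Phu and Pho 2010) says that, for any $x_0\in\mathbb R^n$, the function
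$$f_b(x)+p(x)-(2Ax_0+b)^Tx=f_{-2Ax_0}(x)+p(x)$$
approaches its infimum in every ball around $x_0$ of radius greater than $\gamma^*/2$. For almost every $x_0$, the smallest number that can replace $\gamma^*/2$ here is $\delta_p(-2Ax_0)\,\gamma^*/2$.

Likewise, in the unconstrained case their Proposition 4.3 bounds the residual $\|2A\tilde x^*+b\|$ by $\lambda\gamma^*$. For almost every $b$, this residual equals $\delta_p(b)\,\lambda\gamma^*$. So for such $A$, (1.3) and (1.4) also determine how far these two results can be improved on average, and how often they can be improved by a given factor.

## 6 Concluding remarks

Proposition 5.1 also bounds the displacement for constrained problems whose feasible set, in normalized coordinates, contains $\Omega$. Extend $p$ by the value $1$ outside the feasible set before taking its lower semicontinuous hull. For $c\in\Omega$, the infimum does not change and every infimizer remains one.

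The envelopes (2.1) are exactly the functions $u:\mathbb R^n\to[0,1]$ for which $\|c\|^2-u(c)$ is convex. Indeed, given such a $u$, take $p(a)=\sup_c(u(c)-\|c-a\|^2)$ and apply the biconjugation theorem. The case $m=2$ of Proposition 5.2 is therefore an asymptotically sharp inequality of Landau–Kolmogorov type. Over this class of semiconcave functions,
$$\sup_u\overline M\|\nabla u\|^2=4-\frac{8(\ln\ln n+C_{\rm E})+o(1)}n .$$

We have not optimized the error term in (1.3), and the formula is informative only in very high dimension. Propositions 2.1, 2.2 and 3.1(b) apply in every dimension. The exact supremum of $\overline Md^2$ is $1/3$ for $n=1$, and we do not know it for any $n\ge2$. We also leave open whether the factor of order $n$ on the right of (1.4) is necessary.
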